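# The quantum query complexity of evaluating Lipschitz neural networks on amplitude-encoded Gaussian inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep learning-based solvers for partial differential equations evaluate neural networks on Gaussian inputs. Suppose that such an input in $\mathbb R^d$ is available through its norm and a black-box unitary preparing its amplitude encoding. Inner product estimation then evaluates one neuron with unit weight vector to error $\epsilon$ with $\tilde O(\sqrt d/\epsilon)$ queries. In this work, we ask what a whole network costs. For scalar 1-Lipschitz functions of a standard Gaussian input and root-mean-square error $\epsilon$, we determine the worst-case query complexity, up to logarithmic factors, in two regimes. For fixed $\epsilon$ with $1/(2\ell+1)<\epsilon^2<1/(2\ell-1)$, where $\ell$ is a positive integer, it is $d^{\ell/(\ell+1)}$. The exponent thus climbs through $1/2,2/3,3/4,\dots$ as the error decreases. For $\epsilon\le1/\sqrt{\ln d}$ it is $d/\epsilon$, the cost of tomography. The upper bounds hold for any width and depth. The lower bounds hold for networks with ReLU and square activations, whose size is polynomial in the first regime. We count queries only, not gates.

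## I. Introduction

Neural networks (NNs) can approximate solutions of nonlinear partial differential equations in high dimensions. The method of Han, Jentzen and E [1] does so by evaluating NNs along Brownian paths. Mouton, Reiter, Chen and Rebentrost [2] investigate quantum subroutines for this method. They use the Lipschitz continuity of NNs to analyse quantum-accelerated Monte Carlo (QAMC) methods [3]. Separately, they discuss a speedup in the dimension $d$ from robust inner product estimation (RIPE) [4].

RIPE uses only the norms of two vectors and unitaries preparing their amplitude encodings. A standard Gaussian input has norm about $\sqrt d$, so a neuron with unit weight vector costs $\tilde O(\sqrt d/\epsilon)$ preparations of the input. A network, however, has $d$ or more neurons in its first layer. Estimating them one by one costs more than reading out the entire input. This raises a question. If we only want one scalar output of a Lipschitz network, how much of the speedup for a single neuron survives?

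In this work, we answer this question in the black-box model of RIPE. Let $Q(d,\epsilon)$ be the number of queries needed to evaluate the hardest 1-Lipschitz function of a standard Gaussian vector to root-mean-square error $\epsilon$. We prove that, as $d\to\infty$,

$$
Q(d,\epsilon)=\begin{cases}\tilde\Theta\big(d^{\ell/(\ell+1)}\big)&\text{for fixed }\epsilon\text{ with }\frac1{2\ell+1}<\epsilon^2<\frac1{2\ell-1},\quad \ell=1,2,\dots,\\[4pt] \tilde\Theta(d/\epsilon)&\text{for }0<\epsilon\le1/\sqrt{\ln d}.\end{cases}\tag{1}
$$

Hence, at fixed accuracy, every Lipschitz network can be evaluated with polynomially fewer queries than its input has coordinates. At high accuracy, one scalar output can be as expensive as the whole state.

In Section II we obtain the upper bounds, mainly by applying QAMC to many copies of a single input. In Section III we construct hard networks and prove the lower bounds. We discuss the results in Section IV. Appendix A collects the known results that we use.

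### A. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the operator norm of an operator. For a random variable, $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. The function $\mathrm{clip}_B$ projects $\mathbb R$ onto $[-B,B]$. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(d/\epsilon)$. Throughout, $X\sim\mathcal N(0,I_d)$ and $d\ge2$.

### B. Evaluating Neural Networks on Encoded Inputs

For $x\ne0$, let $|x\rangle=\|x\|^{-1}\sum_{j=1}^dx_j|j\rangle$, in the space with basis $|0\rangle,\dots,|d\rangle$.

**Definition 1 (Query Model).** An algorithm knows the function $f$ and the norm $\|x\|$. A query is a controlled application of $U_x$ or $U_x^\dagger$, where $U_x$ is an arbitrary unitary with $U_x|0\rangle=|x\rangle$. All other operations are free. We denote by $Q(d,\epsilon)$ the least $T$ such that every $f:\mathbb R^d\to\mathbb R$ with $|f(x)-f(x')|\le\|x-x'\|$ has a $T$-query algorithm whose output $Y$ satisfies $\|Y-f(X)\|_{L^2}\le\epsilon$. The expectation is over $X$ and the measurement outcomes.

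For an $L$-Lipschitz network evaluated on a Brownian motion at time $t$, one replaces $\epsilon$ by $\epsilon/(L\sqrt t)$.

One query prepares $\alpha|0\rangle+\beta|x\rangle$ for any known normalised $\alpha,\beta$. We rotate an ancilla, apply $U_x$ controlled on it, and erase it using $\langle0|x\rangle=0$. Two queries therefore implement

$$
R_x=I-2|v\rangle\langle v|,\qquad |v\rangle=(|0\rangle-|x\rangle)/\sqrt2.\tag{2}
$$

Since $R_x|0\rangle=|x\rangle$, we may take the oracle to be $R_x$, at the cost of a factor of two.

### C. Related Work: Quantum Algorithms for Nonlinear Functions of Amplitudes

The authors of [4] evaluate NNs neuron by neuron. Coordinatewise nonlinear functions can also be applied coherently to amplitudes [5]. The authors of [6] obtain coherent inference for residual networks whose input has unit norm, where the task is to sample from the output distribution. In our setting the coordinates have order one, so $f$ is only about $\sqrt d$-Lipschitz as a function of $|x\rangle$. The general method for an arbitrary $f$ is tomography, which takes $\tilde\Theta(d/\epsilon)$ queries for error $\epsilon$ in the state [7]. We are not aware of earlier matching bounds for the problem in Definition 1.

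Our estimator is a quantum U-statistic [8,9]. Balancing an expensive state against cheaper reflections is an idea from quantum walk search [10,11], which is combined with mean estimation in [3]. The exponent $\ell/(\ell+1)$ also occurs in [10], and it is optimal for the $\ell$-sum problem over large alphabets [12].

Our lower bound is an adversary argument with negative weights [13,14]. It leads to Kikuchi matrices [15], and related random matrices were used for query lower bounds in [16]. We also use the matrix exponential method of [17], and the idea that many weak queries act like a few full ones [18].

## II. Evaluating Neural Networks with Quantum-Accelerated Monte Carlo Methods

We first treat polynomials, which include NNs with polynomial activations, and then pass to Lipschitz functions.

### A. Polynomial Networks

**Setting** – Let $p$ be a real polynomial of degree at most $2\ell$ with $\mathbb Ep(X)^2\le1$. Define the homogeneous polynomial

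$$
P(y_0,x)=(y_0/\sqrt d)^{2\ell}\,p(\sqrt d\,x/y_0).
$$

For $y=(\sqrt d,x)$ we have $P(y)=p(x)$, and one query prepares $|y\rangle=y/\|y\|$. Write $P(y)=\langle\mathcal A,y^{\otimes2\ell}\rangle$ for a symmetric tensor $\mathcal A$. Viewed as a matrix, $H=\|y\|^{2\ell}\mathcal A$ is a known observable on $\ell$ registers. Its expectation in $|y\rangle^{\otimes\ell}$ is $p(x)$.

We take $q$ registers, where $\ell\le q\le d$, and use the observable

$$
\bar H=\binom q\ell^{-1}\sum_{|I|=\ell}H_I,
$$

where $H_I$ acts as $H$ on the registers in $I$. Its expectation in $|y\rangle^{\otimes q}$ is again $p(x)$.

**Variance bound** – Suppose that $|I\cap J|=t$. Contracting the registers outside $I\cap J$ gives

$$
\langle H_IH_J\rangle=\|y\|^{2t}\,\big\|\mathcal A(y^{\otimes(2\ell-t)},\cdot)\big\|^2\le\|y\|^{2t}\|\nabla^tP(y)\|^2.
$$

For $t=0$ this equals $p(x)^2$. Two independent uniform $\ell$-subsets share at least $t$ elements with probability at most $(\ell^2/q)^t$. Therefore,

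$$
\mathbb V[\bar H]\le\sum_{t=1}^{\ell}\Big(\frac{\ell^2\|y\|^2}{q}\Big)^t\|\nabla^tP(y)\|^2.\tag{3}
$$

We next bound the derivatives independently of $d$. Let $G(y_0,x)$ be homogeneous of degree $a\le2\ell$, and let $g(x)=G(\sqrt d,x)$. By Fact 1 in Appendix A, $\|\nabla g\|_{L^2}^2\le a\|g\|_{L^2}^2$. Applying this twice and using Cauchy–Schwarz gives $\|\Delta g\|_{L^2}\le a\sqrt d\,\|g\|_{L^2}$. Euler's identity reads

$$
\sqrt d\,\partial_{y_0}G(\sqrt d,x)=ag-x\cdot\nabla g=(a-\mathcal L)g-\Delta g,
$$

where $\mathcal L=x\cdot\nabla-\Delta$ has eigenvalues $0,\dots,a$ on polynomials of degree at most $a$. Thus $\|\partial_{y_0}G\|_{L^2}\le2a\|g\|_{L^2}$, and the full gradient satisfies $\|\nabla G\|_{L^2}^2\le20\ell^2\|g\|_{L^2}^2$. Derivatives of $P$ are homogeneous, so induction gives

$$
\mathbb E\|\nabla^tP(\sqrt d,X)\|^2\le(20\ell^2)^t.\tag{4}
$$

Fix a failure probability $\gamma$. We apply Markov's inequality to (4) and to $\mathbb E\|y\|^2=2d$. With probability at least $1-\gamma/2$ over $X$, Eq. (3) yields

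$$
\mathbb V[\bar H]\le\lambda^2:=C_{\ell,\gamma}(d/q)^\ell,
$$

for a constant $C_{\ell,\gamma}\ge1$.

**Quantum circuit** – QAMC requires reflections about $|y\rangle^{\otimes q}$. These cost only $\tilde O(\sqrt q)$ queries. To see this, decompose the state space into orthogonal subspaces labelled by $e\in\{0,1\}^q$. Here $e_i=0$ if register $i$ is in the state $|y\rangle$, and $e_i=1$ if it is orthogonal to $|y\rangle$.

Given an index $i$ in superposition, we swap register $i$ into a fixed position, undo the preparation, test for zero, prepare again and swap back. This takes two queries. On the subspace labelled $e$, it acts as the standard oracle for the string $e$.

Grover search decides whether $e=0$ with error probability $\alpha^2$ in $O(\sqrt q\log(1/\alpha))$ calls. We run it coherently, flip the sign if it reports $e=0$, and reverse it. The subspaces are preserved, so this implements the reflection with error at most $2\alpha$ on every input state. Controlling the sign flip gives a controlled reflection.

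**Query complexity** – We apply Lemma 4 with error $\epsilon$ and failure probability $\gamma/4$. It uses polylogarithmically many copies of $|y\rangle^{\otimes q}$ and $\tilde O(\lambda/\epsilon)$ reflections. We choose $\alpha$ so that the approximate reflections add at most $\gamma/4$ to the failure probability. The total cost is

$$
\tilde O\big(q+\sqrt q\,(d/q)^{\ell/2}/\epsilon\big).
$$

The choice $q=\min\{d,\lceil(d^\ell/\epsilon^2)^{1/(\ell+1)}\rceil\}$ proves the following result.

**Result 1 (Evaluation of Polynomials).** *Fix $\ell\ge1$ and $\gamma\in(0,1)$. Let $d\ge\ell^2$ and $0<\epsilon<1$. For every polynomial $p$ of degree at most $2\ell$ with $\mathbb Ep(X)^2\le1$, one can estimate $p(X)$ to additive error $\epsilon$, with probability at least $1-\gamma$ over $X$ and the measurements, using*

$$
\tilde O\Big((d^\ell/\epsilon^2)^{1/(\ell+1)}+\sqrt d/\epsilon\Big)
$$

*queries.*

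For $\epsilon\le d^{-1/2}$ the second term dominates. In that range a polynomial network of fixed degree obeys the same bound as a single neuron, whatever its width.

### B. Lipschitz Networks

**Fixed accuracy** – Let $f$ be 1-Lipschitz, with Hermite expansion $\sum_af_a$, and set $p=f_1+\dots+f_{2\ell}$. By Fact 1, $\sum_aa\|f_a\|_{L^2}^2\le1$. Hence,

$$
\|p\|_{L^2}\le1,\qquad\|f-f_0-p\|_{L^2}\le(2\ell+1)^{-1/2},\qquad\mathbb Ep^4\le9^{2\ell}.
$$

Let $Y$ be the estimate of $p(X)$ from Result 1, with error $\epsilon'$. We output $f_0+\mathrm{clip}_B(Y)$. Since $\|p-\mathrm{clip}_Bp\|_{L^2}\le9^\ell/B$, the root-mean-square error is at most

$$
(2\ell+1)^{-1/2}+9^\ell/B+\epsilon'+2B\sqrt\gamma.
$$

Any fixed $\epsilon>(2\ell+1)^{-1/2}$ is thus reached with constant $B,\epsilon',\gamma$.

**High accuracy** – Tomography with error $\alpha$ in $|x\rangle$ gives error about $\alpha\sqrt d$ in $x$. We avoid the factor $\sqrt d$ by making the error isotropic. Draw a Haar-random orthogonal matrix $O$ and apply Lemma 5 with the oracle $OR_xO^\top=R_{Ox}$. Multiply its output by $\|x\|O^\top$ to obtain $\hat X$, and return $f(\hat X)$.

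Since $OX$ is independent of $O$, the law of $(X,\hat X)$ is orthogonally invariant. Condition on $\|X\|$ and on the angle $\theta$ between the two vectors. Then $\hat X=X_\theta$, where $X_t=X\cos t+X'\sin t$ and $(X,X')/\|X\|$ is a uniformly random orthonormal pair.

As in the Maurey–Pisier argument [19], $(X_t,\dot X_t)$ has the same law for every $t$. For smooth $f$, this gives $\mathbb E(\nabla f(X_t)\cdot\dot X_t)^2\le\|X\|^2/(d-1)$ under the conditioning. Integrating over $t$,

$$
\mathbb E\big[(f(\hat X)-f(X))^2\,\big|\,\|X\|,\theta\big]\le\theta^2\|X\|^2/(d-1).
$$

Mollification extends this to every 1-Lipschitz $f$. Lemma 5 gives $\mathbb E[\theta^2\mid\|X\|]\le(\pi\alpha/2)^2+\pi^2\alpha^2\le13\alpha^2$. The mean-squared error is therefore at most $26\alpha^2$, and we take $\alpha=\epsilon/6$.

**Result 2 (Upper Bounds).** *For every fixed $\epsilon>(2\ell+1)^{-1/2}$, we have $Q(d,\epsilon)=\tilde O(d^{\ell/(\ell+1)})$. For all $0<\epsilon<1$, we have $Q(d,\epsilon)=\tilde O(d/\epsilon)$.*

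## III. Lower Bounds for Lipschitz Networks

In this section we show that both bounds are tight. The hard network computes a truncated random polynomial of features that oscillate at frequency $M$. The degree of the polynomial determines the exponent of $d$, and $M$ determines the dependence on $\epsilon$.

Fix $\rho\in(0,1)$ and set

$$
\eta=(1-\rho)/4,\qquad B=10/\eta,\qquad A=24B/\eta^2.
$$

Let $M,\ell\ge1$ be integers, and let

$$
k=2\ell-1\le\frac{\ln d}{8\ln\ln d},\qquad r=\ell-1,\qquad n=\Big\lfloor\frac d{2k}\Big\rfloor.\tag{5}
$$

We assume that $d$ is large in terms of $\rho$. All estimates are uniform in $k$ and $M$.

### A. Constructing the Network

**Features** – Divide the plane into $2M$ equal sectors by $M$ lines through the origin, and give the sectors alternating signs. Let $\varphi$ be the signed distance to the union of these lines, scaled to have variance one under the standard Gaussian measure.

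At radius $R$ the distance is $R\sin\psi$, where $\psi$ is uniform on $[0,\pi/(2M)]$. Since $\sin\psi\ge\sin(M\psi)/M$ and $\mathbb ER^2=2$, the scaling factor is at most $M$. Thus $\varphi$ is $M$-Lipschitz, $|\varphi|\le\pi R/2$, and $\mathbb E\varphi^4\le8(\pi/2)^4\le50$.

Take $kn$ disjoint pairs $X^{(j)}\in\mathbb R^2$ of coordinates of $X$, and set $Z_j=\varphi(X^{(j)})$. These features are independent and symmetric, with variance one. The map $X\mapsto Z$ is $M$-Lipschitz.

**Random polynomial** – Split the $kn$ indices into $k$ groups of size $n$. A *transversal* is a set containing one index from each group. With independent uniform signs $\xi_C$, define

$$
p(z)=n^{-k/2}\sum_{C\text{ transversal}}\xi_C\prod_{j\in C}z_j.
$$

For every $\xi$ we have $\mathbb Ep(Z)^2=1$.

**Truncation** – Let $J_t(z)$ be $\nabla^tp(z)$, viewed as a matrix whose rows are labelled by the first index. With $\|J\|_4^4=\mathrm{Tr}[(JJ^\top)^2]$, put

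$$
\Psi=\sum_{t=1}^kA^{4(t-1)}\|J_t\|_4^4,\qquad h=\mathrm{clip}_B(p)\cdot\omega(\Psi/k^2).
$$

Here $\omega$ equals $1$ up to $1+\eta$, equals $0$ from $1+2\eta$ on, and is linear in between.

**Lemma 1 (Lipschitz Truncation).** *For every $\xi$, the function $h$ is $(1+\eta)\sqrt k$-Lipschitz. Over the joint law of $\xi$ and $Z$, we have $\mathbb Ep^4\le6$ and $\Pr[\Psi>(1+\eta)k^2]=o(1)$.*

*Proof.* For a unit vector $u$ we have $\partial_uJ_t=J_{t+1}(I\otimes u)$, so $\|\partial_uJ_t\|_4\le\|J_{t+1}\|_4$. Let $a_t=A^{t-1}\|J_t\|_4$, with $a_{k+1}=0$. Hölder's inequality gives

$$
\|\nabla\Psi\|\le\frac4A\sum_ta_t^3a_{t+1}\le\frac{4\Psi}A.
$$

Also, $\|\nabla p\|\le\Psi^{1/4}$. Almost everywhere on the set $\Psi<(1+2\eta)k^2$, it follows that

$$
\|\nabla h\|\le(1+2\eta)^{1/4}\sqrt k+\frac{12B}{\eta A}\le(1+\eta)\sqrt k.
$$

Outside this set $h$ vanishes. Since $h$ is locally Lipschitz, the first claim follows.

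Let $\mu_g$ be the average of $Z_j^2$ over group $g$. The $\mu_g$ are independent, with $\mathbb E\mu_g=1$ and $\mathbb E\mu_g^2\le1+50/n$. The fourth moment of a weighted sum of independent signs is at most three times its squared variance. Thus $\mathbb Ep^4\le3(1+50/n)^k\le6$.

The matrix $J_t$ has at most $k^t$ nonzero blocks, one for each ordered list of $t$ distinct groups. Given $Z$, the entries of one $n\times n^{t-1}$ block are independent weighted sums of signs. Their variance is $\sigma^2=n^{-t}\prod_g\mu_g$, where the product is over the unlisted groups.

For $t\ge2$, expand $\|\cdot\|_4^4$ for such a block. A term has nonzero expectation only if its two row indices or its two column indices coincide. There are at most $2n^{2t-1}$ such terms, each with expectation at most $3\sigma^4$. After averaging over $Z$, their sum is at most $12/n$. By the triangle inequality and (5),

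$$
\mathbb E\sum_{t\ge2}A^{4(t-1)}\|J_t\|_4^4\le12k(Ak)^{4k}/n\le d^{-1/2+o(1)}.
$$

For $t=1$, the sum of $(\partial_jp)^2$ over one group has mean $1$ and second moment at most $(1+2/n)(1+50/n)^k=1+o(1)$. Hence $\|\nabla p\|^2/k\to1$ in $L^2$, and $\Psi/k^2\to1$ in probability. ∎

Our hard function is the 1-Lipschitz function

$$
f(X)=\frac{h(Z)}{(1+\eta)M\sqrt k}.\tag{6}
$$

It is a network with $d^{O(k)}+O(dM)$ ReLU and square neurons. Indeed, $\varphi(x)$ is a linear combination of the $2M$ functions $\max\{0,\min\{u\cdot x,u'\cdot x\}\}$, where $u,u'$ are the inner unit normals of a sector. The polynomials $p$ and $\Psi$ take $d^{O(k)}$ additions and multiplications, and each multiplication takes two squares.

### B. Correlation with a Quantum Algorithm

**Setting** – Almost surely, we can write

$$
X^{(j)}=w_j+s_j\delta_j\nu_j.
$$

Here $w_j$ is the projection onto the nearest line, $\delta_j$ is the distance to that line, and $s_j=\mathrm{sgn}\,Z_j$. The vector $\nu_j$ is the unit normal pointing into the positive sector next to $w_j$.

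We condition on all $w_j$ and $\delta_j$, and on the unused coordinates of $X$. This fixes $\|X\|$ and all $\nu_j$ and $|Z_j|$. Reflection in the nearest line preserves the Gaussian measure, so $s$ remains uniform on $\{\pm1\}^{kn}$. With $\chi_S(s)=\prod_{j\in S}s_j$, we have

$$
p=\sum_Cc_C\chi_C,\qquad c_C=n^{-k/2}\xi_C\prod_{j\in C}|Z_j|,
$$

where we set $c_C=0$ if $C$ is not a transversal. The vector in (2) becomes

$$
|v(s)\rangle=|v_0\rangle-\sum_jb_js_j|\nu_j\rangle,\qquad b_j=\frac{\delta_j}{\sqrt2\,\|X\|}.
$$

The $|\nu_j\rangle$ are orthonormal, $\|v_0\|\le1$, and $\beta:=(\sum_jb_j^2)^{1/2}\le\min\{1,\pi/(\sqrt8M)\}$.

**Adversary matrix** – We work on $L^2(\{\pm1\}^{kn})$, with orthonormal basis $\chi_S$. Let $N\chi_S=|S|\chi_S$, and let $s_j$ act by multiplication. Define the real antisymmetric matrix

$$
\Gamma_{S',S}=c_{S\triangle S'}\,\mathrm{sgn}(|S'|-|S|).
$$

It satisfies $\Gamma\chi_\emptyset=p$. Its commutator with $s_j$ has entries

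$$
[\Gamma,s_j]_{S',S}=c_{S\triangle S'\triangle\{j\}}\Big(\mathrm{sgn}\big(|S'|-|S\triangle\{j\}|\big)-\mathrm{sgn}\big(|S'\triangle\{j\}|-|S|\big)\Big).
$$

If $j\in S\triangle S'$, the two signs agree. Otherwise, a nonzero entry requires $|S\triangle S'|=2r$, so that $|S'|-|S|$ is even. The signs then differ only if $|S'|=|S|$. In that case their difference is $-2$ for $j\notin S$ and $2$ for $j\in S$. Consequently,

$$
[\Gamma,s_j]=-2E_jK_j,\qquad K_j\chi_S=\sum_{D:\ j\notin D,\ |D\cap S|=r}c_{D\cup\{j\}}\,\chi_{S\triangle D},\tag{7}
$$

where $E_j\chi_S=(-1)^{|S\cap\{j\}|}\chi_S$. The Kikuchi matrix $K_j$ is symmetric and commutes with $N$. Each of its terms needs $r$ elements of $D$ to lie in $S$, which makes it small at low degree. We measure this by

$$
\kappa=\Big\|\sum_jb_j^2K_j^2\,(N+1)^{-r}\Big\|^{1/2}.
$$

**Lemma 2 (Correlation Bound).** *If an algorithm makes $T$ queries to $R_x$ and outputs $Y\in[-B,B]$, then, under the above conditioning,*

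$$
|\mathbb E[pY]|\le12BT\kappa\,\tau^{r/2},\qquad\tau:=60T/M+k.
$$

*Proof.* Purify the algorithm to a unitary $\mathcal U(s)$ followed by the measurement of an observable $F$ with $\|F\|\le B$. We regard $\mathcal U$ as an operator on the algorithm's space tensored with $L^2(\{\pm1\}^{kn})$. Let $\Omega$ be the initial state tensored with $\chi_\emptyset$, and let $g(s)=\mathbb E[Y\mid s]$. Antisymmetry gives

$$
\langle\Omega|[\Gamma,\mathcal U^\dagger F\mathcal U]|\Omega\rangle=\langle\chi_\emptyset,\Gamma g\rangle-\langle g,\Gamma\chi_\emptyset\rangle=-2\,\mathbb E[pY].\tag{8}
$$

Only the $2T$ queries fail to commute with $\Gamma$. By the Leibniz rule, the left side is a sum of $2T$ terms $B\langle\phi|[\Gamma,R_x]|\psi\rangle$. Each of $\phi,\psi$ arises from $\Omega$ by at most $2T$ queries, interleaved with contractions that do not depend on $s$. These contractions include $F/B$ and the projection onto the control qubit.

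We first bound the degree of these vectors. Write $R_x=I-2VV^\dagger$, with the isometry $V=V_0+V_1$ given by

$$
V_0=|v_0\rangle\otimes I,\qquad V_1=-\sum_jb_j|\nu_j\rangle\otimes s_j.
$$

Since $\|e^{\pm N}s_je^{\mp N}\|=e$, we have $\|e^{\pm N}V_1e^{\mp N}\|\le e\beta$. Also, $\|I-2V_0V_0^\dagger\|\le1$. Therefore,

$$
\|e^NR_xe^{-N}\|\le1+4e\beta+2e^2\beta^2\le1+30/M.
$$

The same bound holds for a controlled query, so $\|e^N\psi\|\le e^{60T/M}$. Since $\tau\ge r$, we have $u^r\le\tau^r(1+e^{2(u-\tau)})$ for all $u>0$. Taking $u=N+1$ yields

$$
\|(N+1)^{r/2}\psi\|^2\le\tau^r(1+e^{2-2k})\le2\tau^r.\tag{9}
$$

The same holds for $\phi$.

Next, let $W=[\Gamma,V]$. By (7), $W$ commutes with $N$ and $W^\dagger W=4\sum_jb_j^2K_j^2$. Hence $\|W(N+1)^{-r/2}\|=2\kappa$. By (9), both $\|W^\dagger\psi\|$ and $\|W^\dagger\phi\|$ are at most $2\sqrt2\,\kappa\tau^{r/2}$.

Finally, antisymmetry gives $[\Gamma,R_x]=-2(WV^\dagger+VW^\dagger)$. Each of the $2T$ terms is thus at most $8\sqrt2\,B\kappa\tau^{r/2}$ in absolute value. The lemma follows from (8). ∎

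### C. Bounding the Kikuchi Matrices

Let $\mathcal G$ be the event that $\|X\|^2\ge d/2$ and $\|X^{(j)}\|^2\le4\ln d$ for all $j$. It is determined by the conditioned variables. Chebyshev's inequality and the tail formula $\Pr[\|X^{(j)}\|^2>a]=e^{-a/2}$ show that $\Pr[\mathcal G^c]\le9/d$. With $\Lambda=\pi^2\ln d$, on $\mathcal G$ we have

$$
Z_j^2\le\Lambda,\qquad b_j^2\le\frac{\Lambda}{M^2d}.\tag{10}
$$

**Lemma 3 (Norm Bound).** *On $\mathcal G$ we have $\mathbb E_\xi\kappa^2\le3k\Lambda\zeta/M^2$, where $\zeta=4^r\Lambda^kn^{-\ell}$.*

*Proof.* If $|S|=m$, the sum in (7) has at most $\binom{2r}rm^rn^r\le(4(m+1)n)^r$ nonzero terms. Each squared coefficient is at most $\Lambda^kn^{-k}$.

Expand $K_j^{2a}\chi_S$ over sequences $D_1,\dots,D_{2a}$. The expectation over $\xi$ retains only sequences in which every set occurs an even number of times. These return to $S$, so $\mathbb E_\xi K_j^{2a}$ is diagonal.

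Every such sequence respects at least one of the $(2a-1)!!$ pairings of its positions. Given a pairing, there are at most $(4(m+1)n)^r$ choices at the first position of each pair, and the second position is forced. Set $\tilde K_j=K_j(N+1)^{-r/2}$. Using $k-r=\ell$ and $(2a-1)!!\le2^aa!$, we obtain

$$
\mathbb E_\xi\tilde K_j^{2a}\preceq a!\,(2\zeta)^aI,\qquad\text{and hence}\qquad\mathbb E_\xi\exp\Big(\frac{\tilde K_j^2}{4\zeta}\Big)\preceq2I.
$$

For $j$ within one group $G$, the matrices $\tilde K_j$ depend on disjoint sets of signs and are therefore independent. Applying the Golden–Thompson inequality to one summand at a time gives

$$
\mathbb E_\xi\mathrm{Tr}\exp\Big(\frac1{4\zeta}\sum_{j\in G}\tilde K_j^2\Big)\le2^n\,2^{kn}\le2^d.
$$

Jensen's inequality now yields $\mathbb E_\xi\|\sum_{j\in G}\tilde K_j^2\|\le4\zeta d\ln2\le3\zeta d$. Summing over the $k$ groups and using (10) completes the proof. ∎

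### D. Query Complexities

By Lemmas 1 and 3 and three applications of Markov's inequality, there is a choice of $\xi$ for which

$$
\mathbb E_Xp^4\le24,\qquad\Pr_X[\Psi>(1+\eta)k^2]=o(1),\qquad\mathbb E_X[\kappa1_{\mathcal G}]\le\frac{4\sqrt{3k\Lambda\zeta}}M.
$$

We fix this choice, which does not depend on the algorithm. We always have $|p-h|\le|p|$, and $p=h$ unless $|p|>B$ or $\Psi>(1+\eta)k^2$. Thus,

$$
\|p-h\|_{L^2}^2\le24/B^2+o(1)\le\eta^2.
$$

Suppose that a $T$-query algorithm evaluates the network (6) with root-mean-square error at most $\rho/(M\sqrt k)$. Multiply its output by $(1+\eta)M\sqrt k$ and clip it to $[-B,B]$, and call the result $Y$. Since $|h|\le B$, clipping does not increase the distance to $h$. Therefore,

$$
\|Y-p\|_{L^2}\le(1+\eta)\rho+\eta\le1-2\eta.
$$

As $\|p\|_{L^2}=1$, Cauchy–Schwarz gives $\mathbb E[pY]\ge2\eta$.

We now bound this correlation from above, using Lemma 2 on $\mathcal G$ and Cauchy–Schwarz on $\mathcal G^c$. With $T/M\le\tau/60$ and $k\le2^\ell$, we find

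$$
2\eta\le48B\,\frac TM\sqrt{3k\Lambda\zeta}\;\tau^{r/2}+\frac{3B}{\sqrt d}\le B\Big(\frac{8\Lambda^2}n\Big)^{\ell/2}\tau^{(\ell+1)/2}+\frac{3B}{\sqrt d}.
$$

For large $d$, the last term is at most $\eta$ and $n\ge d/(3k)$. It follows that

$$
\tau\ge\frac\eta B\cdot\frac{d^{\ell/(\ell+1)}}{24k\Lambda^2}.
$$

The right side exceeds $2k$, so $T\ge M\tau/120$. We have proved the following result.

**Result 3 (Lower Bound).** *For every $\rho\in(0,1)$ there are $c,d_0>0$ with the following property. Let $d\ge d_0$, and let $M,\ell\ge1$ be integers with $k=2\ell-1\le\ln d/(8\ln\ln d)$. Then there is a 1-Lipschitz network with $d^{O(k)}+O(dM)$ ReLU and square neurons whose evaluation to root-mean-square error $\rho/(M\sqrt k)$ requires at least*

$$
c\,\frac{M\,d^{\ell/(\ell+1)}}{k\ln^2d}
$$

*queries.*

For fixed $\epsilon<(2\ell-1)^{-1/2}$, we take $M=1$ and $\rho=\epsilon\sqrt{2\ell-1}$. This gives $Q(d,\epsilon)=\Omega(d^{\ell/(\ell+1)}/\ln^2d)$.

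For $\epsilon\le1/\sqrt{\ln d}$, we take $\rho=1/2$, the largest odd $k$ allowed by (5), and $M=\lfloor1/(2\epsilon\sqrt k)\rfloor\ge1$. Then $d^{1/(\ell+1)}\le\ln^{16}d$, so $Q(d,\epsilon)=\Omega(d/(\epsilon\ln^{20}d))$. Together with Result 2, this proves (1).

**Result 4 (Query Complexity of Lipschitz Networks).** *In the model of Definition 1, the following hold as $d\to\infty$.*

1. *For an integer $\ell\ge1$ and fixed $\epsilon$ with $1/(2\ell+1)<\epsilon^2<1/(2\ell-1)$, we have $Q(d,\epsilon)=\tilde\Theta(d^{\ell/(\ell+1)})$. The lower bound holds for networks of polynomial size.*
2. *Uniformly over $0<\epsilon\le1/\sqrt{\ln d}$, we have $Q(d,\epsilon)=\tilde\Theta(d/\epsilon)$. The lower bound holds for networks of size $d^{O(\log d)}+O(d/\epsilon)$.*

| Error | Query complexity |
|---|---|
| fixed, $1/3<\epsilon^2<1$ | $\tilde\Theta(d^{1/2})$ |
| fixed, $1/5<\epsilon^2<1/3$ | $\tilde\Theta(d^{2/3})$ |
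| fixed, $1/7<\epsilon^2<1/5$ | $\tilde\Theta(d^{3/4})$ |
| $\epsilon^2\le1/\ln d$ | $\tilde\Theta(d/\epsilon)$ |

*Table I. The first three steps of Result 4 and its high-accuracy regime.*

For comparison, consider a classical algorithm that knows all $|X_j|$ and reads $T$ coordinates. The unread signs stay uniform, and the coordinates read carry expected squared norm at most $\sqrt{3Td}$, by Cauchy–Schwarz. For $f(x)=d^{-1/2}\sum_jx_j$, the mean-squared error is thus at least $1-\sqrt{3T/d}$. Classically, $\Omega(d)$ reads are needed for every fixed $\epsilon<1$.

## IV. Discussion

We asked how much of the speedup of inner product estimation carries over from one neuron to a network. In Section II we showed that a polynomial saving in $d$ survives at every fixed accuracy, for every 1-Lipschitz function of a Gaussian input. The steps in the exponent arise from two facts. Such a function has squared $L^2$ norm at most $1/(2\ell+1)$ above Hermite degree $2\ell$, and an observable on $\ell$ copies of the input reaches exactly degree $2\ell$.

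In Section III we showed that no algorithm improves these exponents. At high accuracy, polynomial networks of fixed degree retain the cost $\tilde O(\sqrt d/\epsilon)$, whereas Lipschitz networks can require $\tilde\Omega(d/\epsilon)$. Result 3 with fixed $\ell$ and $\epsilon\le1/(2\sqrt{2\ell-1})$ also gives $\tilde\Omega(d^{\ell/(\ell+1)}/\epsilon)$ for networks of size polynomial in $d$ and $1/\epsilon$.

The results have three limitations. First, we count preparations of the input and claim no saving in gates. The upper bounds are therefore most relevant when the input is the output state of an expensive quantum computation. Second, the lower bounds concern black-box state preparation. They do not cover a quantum random access memory that also returns individual coordinates. Third, the hard networks are wide, and they are Lipschitz as functions rather than layer by layer. We leave to future research the complexity on Gaussian inputs for the width-$O(d)$ networks of [1], and the behaviour at the thresholds $\epsilon^2=1/(2\ell+1)$.

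## Appendix A: Classical and Quantum Methods

**Fact 1 (Hermite Expansion [20]).** *Every function that is square-integrable under the standard Gaussian measure has an orthogonal expansion $f=\sum_{a\ge0}f_a$, where $f_a$ lies in the span of the Hermite polynomials of degree $a$ and $(x\cdot\nabla-\Delta)f_a=af_a$. If $f$ is Lipschitz or a polynomial, then $\|\nabla f\|_{L^2}^2=\sum_aa\|f_a\|_{L^2}^2$. A polynomial $p$ of degree at most $a$ satisfies $\mathbb Ep^4\le9^a(\mathbb Ep^2)^2$.*

**Lemma 4 (Mean Estimation with Bounded Variance [3]).** *Let a known observable have variance at most $\lambda^2$ in a state $|\psi\rangle$, and let $0<\epsilon<\lambda$. Its expectation can be estimated to error $\epsilon$, with any fixed failure probability, using $\mathrm{polylog}(2\lambda/\epsilon)$ copies of $|\psi\rangle$ and $(\lambda/\epsilon)\,\mathrm{polylog}(2\lambda/\epsilon)$ controlled reflections about $|\psi\rangle$.*

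**Lemma 5 (Pure-State Tomography [7]).** *For $0<\alpha<1/2$, one can use $\tilde O(d/\alpha)$ queries to output a unit vector in $\mathbb R^d$ that is within distance $\alpha$ of $x/\|x\|$ with probability at least $1-\alpha^2$.*

To obtain this form from [7], apply tomography to $(|0\rangle+|x\rangle)/\sqrt2$ and use the zeroth amplitude to fix the global phase. Then take the real part of the remaining amplitudes and normalise. Repetition gives the stated success probability at logarithmic cost.
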